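# Complexity of Prioritized Default Logics on Tree-Like Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Priorities between default rules can be interpreted in several ways, and the choice affects the cost of reasoning. Rintanen (1998) found that, with partially ordered priorities, the logic of Brewka, the logic of Baader and Hollunder, and a lexicographic logic become intractable at the same syntactic boundary. We show that they come apart under restrictions on the graph of a normal propositional default theory, with the priorities counted as edges. Cautious reasoning in the Baader–Hollunder logic takes linear time when this graph is a forest, but is co-NP-complete when it is a tree with one additional edge. In the other two logics it takes linear time for every fixed treewidth. If each default is outranked by a bounded number of others, the Baader–Hollunder logic can be decided in time $n^{O(2^k)}$ for size $n$ and treewidth $k$. Under the Exponential Time Hypothesis this exponent cannot be reduced to $o(2^k)$.

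## 1. Introduction

Default logic (Reiter, 1980) formalizes reasoning with rules that have exceptions. A library may have one rule saying that books can normally be borrowed, and another saying that reference works normally cannot. For a dictionary the rules conflict, and each way of settling the conflict gives a different extension. Priorities between the rules are used to select the intended extensions.

Rintanen (1998) compared the complexity of three ways of making this selection. Brewka (1994) and Baader and Hollunder (1995) use the priorities to steer the construction of an extension. The third logic compares finished extensions lexicographically. In that analysis the first two logics behave alike. They coincide on normal theories with total priorities, they are both $\Pi_2^p$-complete in general, and they share one table of tractable and intractable classes. The lexicographic logic is $\Delta_3^p$-hard in general, but for partial priorities its table is again the same. In particular, all three logics are co-NP-hard for normal unary theories, which are tractable without priorities.

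Those classes restrict the form of individual rules. One can also restrict the way the rules are connected. Reiter's logic is solvable in linear time on theories of bounded treewidth (Meier, Schmidt, Thomas, & Vollmer, 2012; Fichte, Hecher, & Schindler, 2022), whereas the reduction behind the hardness of normal unary theories (Rintanen, 1998, Theorems 4.15 and 5.24) produces unbounded treewidth. This raises the question of how close to a tree that lower bound can be pushed. We answer it for normal defaults in each of the three logics, counting the priorities as part of the graph.

For the Baader–Hollunder logic the lower bound can be pushed to a single cycle. Reasoning is co-NP-complete for normal unary theories whose graph is a tree plus one edge. It can go no further, because on forests the priorities exclude no extension. Bounding the number of defaults above each default restores polynomial time for fixed treewidth $k$. Under the Exponential Time Hypothesis, however, the degree of the polynomial has to grow like $2^k$.

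For the other two logics, bounded treewidth gives linear time. The logic that is hardest in general is therefore easy on theories where the Baader–Hollunder logic is hard. Moreover, unless P = NP, no polynomial-time translation from the Baader–Hollunder logic to Brewka's logic keeps the treewidth bounded.

The difference lies in how the constructions measure time. The Baader–Hollunder construction applies defaults in parallel, so distant parts of a theory count stages in step with one another. Brewka's construction applies one default at a time. We show that all one needs to know about a stretch of it is the lowest priority used there, and this information can be assembled along a tree.

## 2. Preliminaries on Treewidth and Complexity

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called bags. Every edge lies within a bag, and the bags containing a given vertex form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* of the graph is the least possible width. Every clique lies within a bag. Forests have treewidth at most 1, and graphs with exactly one cycle have treewidth 2. Deleting a vertex lowers the treewidth by at most one.

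The *Exponential Time Hypothesis* (ETH) says that for some $\varepsilon>0$, satisfiability of 3-literal clauses over $N$ variables cannot be decided in time $O(2^{\varepsilon N})$. Throughout, $f$ denotes a computable function. We use four known results.

**Theorem 2.1 (Bodlaender, 1996)** *For a graph with $n$ vertices and treewidth $k$, a decomposition of width $k$ with $O(n)$ nodes can be found in time $2^{O(k^3)}n$.*

**Theorem 2.2 (Courcelle, 1990)** *A fixed sentence of monadic second-order logic can be evaluated in time $f(k)\,n$ on relational structures of size $n$ and treewidth $k$.*

**Theorem 2.3 (Dechter & Pearl, 1989)** *Suppose that polynomial-time testable constraints over a domain of size $s$ are given with a tree decomposition of their unknowns, such that each constraint lies within a bag and each bag has at most $u$ unknowns. Then satisfiability can be decided in time $s^{O(u)}$ times a polynomial.*

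**Theorem 2.4 (Chen, Huang, Kanj, & Xia, 2006)** *Under ETH, the existence of a clique of size $\kappa$ in a graph with $N$ vertices cannot be decided in time $f(\kappa)N^{o(\kappa)}$.*

## 3. Preliminaries on Default Theories and Their Graphs

All default theories $\langle D,W\rangle$ in this article are finite, propositional and normal, since Brewka's logic is defined for normal defaults. We write the default $\delta=\alpha{:}\beta/\beta$ as $\alpha\Rightarrow\beta$, with *prerequisite* $\alpha_\delta=\alpha$ and *conclusion* $\beta_\delta=\beta$. It is *unary* if $\alpha$ is a variable and $\beta$ is a literal. The set of conclusions of $X\subseteq D$ is $\mathrm{con}(X)$, and $Cn$ denotes deductive closure.

A set $E$ is an *extension* if it equals the least deductively closed $S\supseteq W$ that contains $\beta_\delta$ whenever $\alpha_\delta\in S$ and $\neg\beta_\delta\notin E$. Its *generating set* is
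$$A=\{\delta\in D\mid \alpha_\delta\in E,\ \neg\beta_\delta\notin E\}.$$
The following facts are standard (Reiter, 1980). We have $E=Cn(W\cup\mathrm{con}(A))$. The set $A$ can be listed so that each prerequisite follows from $W$ and earlier conclusions. If $W$ is consistent, then so is $E$.

Priorities are given by an acyclic relation $R$ on $D$, whose transitive closure is the strict partial order $\mathcal P$. If $\epsilon\mathcal P\delta$, then $\epsilon$ has the higher priority and is a *superior* of $\delta$. An *instance* consists of $D$, $W$, $R$ and a query literal $l$, and $n$ denotes its size.

**Definition 3.1** *The graph $G_0$ of an instance has its variables and defaults as vertices. Each default is adjacent to the variables occurring in it. Two variables are adjacent if they occur together in one member of $W$, one prerequisite, or one conclusion. The graph $G$ has in addition an edge between $\epsilon$ and $\delta$ whenever $\epsilon R\delta$. The treewidth of the instance is that of $G$.*

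The graph $G_0$ is the semi-primal graph of Fichte et al. (2022), with $W$ kept separate from the defaults. Our algorithms allow any $R$ that generates $\mathcal P$, such as its Hasse diagram. The lower bounds in Section 4 hold even with $R=\mathcal P$.

Two of our algorithms work with the times at which formulae become derivable.

**Definition 3.2** *Let $\Theta$ be a finite linear order with least element $0$ and greatest element $\infty\ne0$. A* schedule *assigns to each default a value $t_\delta\in\Theta\setminus\{0\}$. For $s<\infty$ let*
$$K_s=W\cup\{\beta_\delta\mid t_\delta\le s\},$$
*and let $K$ be the union of these sets. Let $\tau(\phi)$ be the least $s<\infty$ with $K_s\models\phi$, or $\infty$ if there is none.*

These times satisfy local equations.

**Lemma 3.3** *From an instance of treewidth $k$ one can construct, in time $2^{O(k^3)}n$, a rooted tree with $O(n)$ nodes and at most two children per node. Each node $x$ has a set $U_x$ of $O(2^k)$ unknowns, and equations over $U_x$ of total size $2^{O(k)}$, written with $\min$, $\max$, $0$ and $\infty$. The following hold.*

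1. *The nodes containing a given unknown form a subtree.*
2. *There is an unknown named $\tau(l)$. Every default $\delta$ has its own unknowns named $t_\delta$, $\tau(\alpha_\delta)$, $\tau(\beta_\delta)$ and $\tau(\neg\beta_\delta)$. These four occur in the same nodes, the* nodes of $\delta$*. If $\epsilon R\delta$, then $\epsilon$ and $\delta$ have a common node.*
3. *If the $t_\delta$ take the values of a schedule over any $\Theta$, the equations have exactly one solution in $\Theta$. In it, every unknown named $\tau(\phi)$ has the value $\tau(\phi)$.*

*Proof:* Decompose $G$ by Theorem 2.1. The variables of a member of $W$ form a clique, and so do the variables of a prerequisite or conclusion together with its default. Assign each of these formulae, and $l$, to a node whose bag contains the corresponding clique. By duplicating nodes, ensure that every node has at most two children and at most one formula. Put the four unknowns of $\delta$ in the nodes whose bags contain $\delta$, and put $\tau(l)$ in the node of $l$.

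For a truth assignment $v$, let $\lambda_x(v)$ be $0$ if $v$ falsifies a member of $W$ assigned to $x$. Let it be $t_\delta$ if $v$ falsifies a conclusion $\beta_\delta$ assigned to $x$, and $\infty$ otherwise. Then $v$ satisfies $K_s$ exactly when $s<\min_x\lambda_x(v)$. With $\max\emptyset=0$ and $\min\emptyset=\infty$, this gives
$$\tau(\phi)=\max_{v\not\models\phi}\ \min_x\lambda_x(v).\tag{1}$$

For each ordered pair $x,y$ of adjacent nodes, and each assignment $w$ to the variables common to their bags, put an unknown $m_{xy}(w)$ in $U_x$ and $U_y$. At $x$ impose
$$m_{xy}(w)=\max_{v\supseteq w}\ \min\Bigl(\lambda_x(v),\ \min_{z\ne y}m_{zx}(v)\Bigr).$$
Here $v$ ranges over assignments to the variables in the bag of $x$, the node $z$ ranges over the neighbors of $x$, and arguments are restricted as needed. For each unknown $\tau(\phi)$ that comes from the formula assigned to $x$, impose
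$$\tau(\phi)=\max_{v\not\models\phi}\ \min\Bigl(\lambda_x(v),\ \min_{z}m_{zx}(v)\Bigr).$$

Different branches at $x$ share only variables in the bag of $x$. Induction on the number of nodes on the $x$-side of the edge $xy$ therefore determines $m_{xy}(w)$ uniquely: it is the maximum, over all assignments extending $w$, of the least $\lambda$-value on that side. The last equation then agrees with (1). Each node has at most three neighbors and each bag has at most $2^{k+1}$ assignments, which gives the size bounds. □

## 4. The Logics of Brewka and of Baader and Hollunder

We use the definitions in the form given by Rintanen (1998). In Brewka's construction we omit the addition of conclusions that are already entailed, which does not change the result.

**Definition 4.1** *A default $\alpha\Rightarrow\beta$ is* active *in $S$ if $S$ entails $\alpha$ but entails neither $\beta$ nor $\neg\beta$.*

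**Definition 4.2 (Baader & Hollunder, 1995)** *For a set $E$ of formulae, let $E_0=W$. A default $\delta$* contributes at stage $i$ *if $E_i\models\alpha_\delta$, $E\not\models\neg\beta_\delta$, and no superior of $\delta$ is active in $E_i$. The set $E_{i+1}$ consists of $E_i$ and the conclusions of these defaults. The set $E$ is* preferred$^{BH}$ *if $E=\bigcup_iCn(E_i)$.*

**Definition 4.3 (Brewka, 1994)** *The* run *of a strict total order $\mathcal T$ on $D$ starts with $W$ and repeatedly adds the conclusion of the $\mathcal T$-first active default, until no default is active. A set is* preferred$^B$ *if it is the deductive closure of the result of a run with $\mathcal P\subseteq\mathcal T$.*

Both kinds of preferred sets are extensions, as shown by the authors of the definitions. Testing $\models^{BH}$ or $\models^B$ means deciding whether $l$ belongs to all preferred extensions of the respective kind.

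**Example 4.1** Let $W=\{p\}$, $D=\{p\Rightarrow q,\ p\Rightarrow r,\ r\Rightarrow\neg q\}$ and $R=\emptyset$. Then $Cn(\{p,r,\neg q\})$ is preferred$^{BH}$. The default $p\Rightarrow q$ is active at stages 0 and 1, although it never contributes. A further default placed below it would be held back for those two stages. □

### 4.1 Summary

Table 1 collects the results, including those for the lexicographic relation $\models^L$ of Section 5. The numbers in parentheses refer to the statements.

| class of instances | $\models^{BH}$ | $\models^B$ | $\models^L$ |
|---|---|---|---|
| $G$ is a forest | linear (4.15) | linear (4.14) | linear (5.3) |
| $G$ has one cycle | **co-NP-complete** (4.6) | linear (4.14) | linear (5.3) |
| treewidth at most $k$ | **co-NP-complete** for each fixed $k\ge2$ (4.6) | $2^{O(k2^k)}n$ (4.14) | $f(k)\,n$ (5.3) |
| treewidth at most $k$, boundedly many superiors per default | $n^{O(2^k)}$ (4.9), **not $f(k)n^{o(2^k)}$ under ETH** (4.7) | as above | as above |
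| $G_0$ is a forest | co-NP-hard (5.5) | co-NP-hard (5.5) | co-NP-hard (5.5) |

Table 1: Cautious reasoning for normal propositional default theories

### 4.2 Intractable Classes

Both reductions in this section use timers and races. We say that $\phi$ *appears at stage* $i$ if $i$ is least with $E_i\models\phi$.

A *timer* $\langle t\rangle$ is the last variable $c_t$ of a chain $c_0\Rightarrow c_1,\ \dots,\ c_{t-1}\Rightarrow c_t$ over new variables, with $c_0\in W$. Every use of this notation creates a new chain, and its defaults take part in no priorities. In our constructions $W$ contains only the first variables of timers, so it is consistent. No extension, and no candidate $E$ that we define, contains the negation of a timer variable. Hence $\langle t\rangle$ appears at stage $t$.

A *race* $\mathrm{Race}(\phi,\psi,g)$ consists of the defaults $\phi\Rightarrow g$ and $\psi\Rightarrow\neg g$, with priority for the first over the second. They take part in no other priorities. The variable $g$ occurs neither in $W$ nor in any other conclusion.

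**Lemma 4.4** *Let $E$ be a preferred$^{BH}$ extension of a theory that has consistent $W$ and contains $\mathrm{Race}(\phi,\psi,g)$. If $\phi$ appears and $\psi$ does not appear earlier, then $g\in E$.*

*Proof:* Suppose $g\notin E$. The default $\phi\Rightarrow g$ has no superior, so $\neg g\in E$. Since $E$ is consistent, $\psi\Rightarrow\neg g$ must contribute. Let $i$ be the first stage at which it does. Then $E_i$ entails $\psi$, and hence $\phi$, but it entails neither $g$ nor $\neg g$. So the superior $\phi\Rightarrow g$ is active in $E_i$, a contradiction. □

In a tree, a part of the theory can affect the rest through only one edge. The next problem asks for no more than one default can signal along such an edge. Intervals are intervals of integers.

**Lemma 4.5** *The following problem is NP-hard. Given $M\ge2$ in unary and triples with $2\le a_j\le b_j<c_j\le M$, decide whether one can choose, for each $j$, either the interval $[a_j,b_j]$ or the point $c_j$ so that the choices cover $[2,M]$.*

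*Proof:* Take a set of clauses. By adding tautologies, ensure that both literals of each variable occur. Number points consecutively from 2. First comes one point for each literal occurrence, with the occurrences of the same literal consecutive. Then comes one point for each variable, and then one for each clause. Each literal gets a triple that offers either all its occurrences or its variable. Each occurrence gets a triple that offers either itself or its clause.

Given a model, let the true literals choose their occurrences and the false literals their variables. Let occurrences of true literals choose their clauses, and the other occurrences themselves. Every point is covered.

Conversely, given a cover, let $S$ be the set of literals that choose their occurrences. The variable points are covered, so $S$ contains no complementary pair. Each clause is covered by one of its occurrences. That occurrence does not cover itself, so its literal is in $S$. Hence the clauses are satisfiable. □

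**Theorem 4.6** *Testing $\models^{BH}$ is co-NP-complete for normal unary theories in which $W$ is a set of variables, $\mathcal P=R$ has no chain of three defaults, and $G$ is a tree with one additional edge. For each fixed $k\ge2$ it is also co-NP-complete for arbitrary normal theories of treewidth at most $k$.*

*Proof:* For membership, guess a set of conclusions that together with $W$ generates $E$. Compute the stages, and check that $E$ is preferred and omits $l$. There are at most $|D|+1$ different sets $E_i$, and for bounded treewidth each entailment test is polynomial by Theorem 2.3.

For hardness, take an instance of the problem in Lemma 4.5. For each $j$ introduce the defaults
$$\begin{array}{ll}
\langle a_j-2\rangle\Rightarrow x_j, & \langle0\rangle\Rightarrow\neg x_j,\\
x_j\Rightarrow p_j, & \langle c_j-1\rangle\Rightarrow p_j,\\
\sigma_j=(p_j\Rightarrow q_j),\qquad & \langle b_j\rangle\Rightarrow\neg q_j.
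\end{array}$$
Add the default $h=(\langle2\rangle\Rightarrow u)$, with $\sigma_jRh$ for every $j$. Finally add $\mathrm{Race}(u,\langle M+1\rangle,\mathit{fail})$. There are no other priorities, and the query is $\mathit{fail}$.

The construction takes polynomial time. The defaults and variables introduced for one $j$, with their timers, form a tree, which is attached to the rest only by the edge from $\sigma_j$ to $h$. The graph $G$ is connected. Its only cycle is the triangle formed by $\mathit{fail}$ and the two defaults of the race. We show that a cover exists if and only if some preferred$^{BH}$ extension omits $\mathit{fail}$. Let $S_j$ denote the set of stages at which $\sigma_j$ is active.

Assume that $E$ is preferred$^{BH}$ and $\mathit{fail}\notin E$. None of the six defaults for $j$ has a superior, and $\neg p_j,\neg u\notin E$. If $\neg x_j\notin E$, then $x_j$ appears at stage $a_j-1$ and $p_j$ at stage $a_j$. Otherwise $x_j\notin E$, and $p_j$ appears at stage $c_j$. If $\neg q_j\notin E$, then $q_j$ appears one stage after $p_j$. Otherwise $\neg q_j$ appears at stage $b_j+1$. The four possibilities for $S_j$ are therefore as follows.

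| | $\neg q_j\in E$ | $\neg q_j\notin E$ |
|---|---|---|
| $\neg x_j\notin E$ | $[a_j,b_j]$ | $\{a_j\}$ |
| $\neg x_j\in E$ | $\emptyset$ | $\{c_j\}$ |

Each is contained in one of the two choices for $j$. Suppose that some $t\in[2,M]$ lies in no $S_j$. Then $h$ contributes at stage $t$, so $u$ appears by stage $M+1$. Lemma 4.4 gives $\mathit{fail}\in E$, a contradiction. Hence the sets $S_j$ cover $[2,M]$, and a cover exists.

Assume that a cover is given. List all timer variables, all $p_j$, and the literals $u$ and $\neg\mathit{fail}$. Also list $x_j,\neg q_j$ if $j$ chooses its interval, and $\neg x_j,q_j$ if it chooses its point. Let $E$ be the closure of this list. A default whose conclusion is not listed has the complement of its conclusion listed, so it never contributes.

The timing computed above applies to this $E$. It shows that the listed literals for $j$ all appear, and that $S_j$ is exactly the set chosen for $j$. Thus $h$ has an active superior at each of the stages $2,\dots,M$ and none at stage $M+1$. So $u$ appears at stage $M+2$. At stage $M+1$ the default $u\Rightarrow\mathit{fail}$ is not yet active, and hence $\neg\mathit{fail}\in E_{M+2}$. Exactly the listed literals are obtained. Therefore $E$ is preferred$^{BH}$ and omits $\mathit{fail}$. □

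The default $h$ has many superiors. The next theorem shows how much hardness remains when priorities only settle isolated, direct conflicts.

**Theorem 4.7** *Under ETH, $\models^{BH}$ cannot be tested in time $f(k)\,n^{o(2^k)}$ on normal theories of treewidth $k$. This holds even if $\mathcal P$ consists of disjoint pairs of defaults, and the conclusions in each pair are complementary literals.*

*Proof:* Let $H$ be a graph on $\{1,\dots,N\}$, and let $2\le\kappa\le N$. Let $r$ be least with $2^r>\kappa$. For $1\le i\le\kappa$, let $C_i$ be the clause over $z_1,\dots,z_r$ that is falsified only by the binary representation of $i$. The all-zero assignment satisfies all these clauses, and none of them follows from the others.

For each $i\le\kappa$ and $v\le N$, introduce
$$\langle v\rangle\Rightarrow x_{iv},\qquad x_{iv}\Rightarrow C_i,\qquad\text{and, if }v<N,\quad\langle0\rangle\Rightarrow\neg x_{iv}.$$
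For each $i<j$ and each ordered pair $(v,w)$ of equal or nonadjacent vertices, introduce a *test*. It has its own variables $g_1,\dots,g_4$ and consists of
$$\begin{array}{ll}
\mathrm{Race}(C_i,\langle v+2\rangle,g_1),\quad&\mathrm{Race}(\langle v+2\rangle,C_i,g_2),\\
\mathrm{Race}(C_j,\langle w+2\rangle,g_3),&\mathrm{Race}(\langle w+2\rangle,C_j,g_4),
\end{array}$$
together with $g_1\wedge g_2\wedge g_3\wedge g_4\Rightarrow\mathit{fail}$. The query is $\mathit{fail}$.

Assume that $E$ is preferred$^{BH}$ and omits $\mathit{fail}$. Let $v_i$ be the least $v$ with $\neg x_{iv}\notin E$. It exists because $v=N$ qualifies. Then $C_i$ appears at stage $v_i+2$. If $v_i$ and $v_j$ were equal or nonadjacent for some $i<j$, Lemma 4.4 would put all four variables of the corresponding test in $E$. Since $\neg\mathit{fail}\notin E$, this would give $\mathit{fail}\in E$. So $v_1,\dots,v_\kappa$ form a clique of size $\kappa$.

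Assume that $v_1,\dots,v_\kappa$ form a clique. Give $C_i$ the time $v_i+2$ and $\langle t\rangle$ the time $t$. List the timer variables, the clauses $C_i$, the literals $\neg x_{iv}$ for $v<v_i$, and $x_{iv}$ for $v\ge v_i$. For each $\mathrm{Race}(\phi,\psi,g)$, list $g$ if the time of $\phi$ is at most that of $\psi$, and list $\neg g$ otherwise. Let $E$ be the closure of this consistent list.

In the sequence for $E$, the listed literals over the $x_{iv}$ appear, and the clauses and timers appear at their given times. Each listed $g$ appears because its default has no superior. Each listed $\neg g$ appears because $\phi\Rightarrow g$ is not yet active when $\psi$ appears. In every test $(v,w)\ne(v_i,v_j)$, so one of its four variables is listed negatively and its last default never contributes. Every other unlisted conclusion contradicts $E$. Hence $E$ is preferred$^{BH}$ and omits $\mathit{fail}$.

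Delete $z_1,\dots,z_r$ and $\mathit{fail}$ from $G$. Each remaining component is a tree, or consists of 13 vertices with paths attached. So $k\le r+13$. The variables $z_1,\dots,z_r$ form a clique with any default containing them, so $k\ge r$. Thus $2^k=\Theta(\kappa)$, while $n=N^{O(1)}$. An algorithm with the stated running time would contradict Theorem 2.4. □

### 4.3 Tractable Classes in the Logic of Baader and Hollunder

The next two theorems show that neither lower bound can be strengthened in its own terms. First, the cycle in Theorem 4.6 is needed.

**Theorem 4.8** *If the graph $G$ of a normal theory is a forest, then every extension is preferred$^{BH}$.*

*Proof:* The claim is immediate if $W$ is inconsistent, so let $E$ be a consistent extension. By induction $E_i\subseteq E$ for all $i$. Let $F$ be the final value of this sequence, and suppose $Cn(F)\ne E$. Call a default that is active in $F$ *pending* if it is in the generating set of $E$, and *waiting* otherwise.

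Different components of $G_0$ have disjoint variables. As $E$ is consistent, conclusions of generating defaults outside a component are never needed to derive a formula over that component.

Suppose that a component contains a generating default whose conclusion does not follow from $F$. Take the first such default of that component in the listing from Section 3. Its prerequisite follows from $W$ and earlier conclusions in the component, and hence from $F$. It is therefore pending.

This has two consequences. A pending default exists, because $Cn(F)\neq E$. Also, every waiting default $\delta$ has a pending default in its component, because $\neg\beta_\delta$ belongs to $E$ but does not follow from $F$.

A pending default does not contribute to $F$, so it has a superior that is active in $F$. A $\mathcal P$-minimal such superior has no active superior itself, and must be waiting.

We can therefore walk forever in $G$. From a pending default, follow a simple path of priority edges to a waiting default. From there, follow a simple path in $G_0$ to a pending default. These paths are nonempty, and consecutive paths use different kinds of edges. So the walk never returns along the edge it has just used, which is impossible in a finite forest. □

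Second, the exponent in Theorem 4.7 is attained. For a schedule, write
$$\mathrm{on}(\delta)=\tau(\alpha_\delta),\qquad\mathrm{off}(\delta)=\min\bigl(\tau(\beta_\delta),\tau(\neg\beta_\delta)\bigr).$$
Then $\delta$ is active in $K_s$ exactly when $\mathrm{on}(\delta)\le s<\mathrm{off}(\delta)$.

**Theorem 4.9** *For normal theories of treewidth $k$ in which each default has at most $b$ superiors, $\models^{BH}$ can be tested in time $n^{O(2^k+bk)}$. For fixed $b$ this is $n^{O(2^k)}$.*

*Proof:* Let $N=|D|$ and $\Theta=\{0,\dots,N+1,\infty\}$. Given a schedule, call $i\le N$ *open* for $\delta$ if $\mathrm{on}(\delta)\le i$, $\tau(\neg\beta_\delta)=\infty$, and no superior $\epsilon$ of $\delta$ has $\mathrm{on}(\epsilon)\le i<\mathrm{off}(\epsilon)$. Consider the following condition on every default $\delta$.

(∗) If some $i$ is open for $\delta$, then $t_\delta=i+1$ for the least such $i$. Otherwise $t_\delta=\infty$.

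We claim that the preferred$^{BH}$ extensions are the sets $Cn(K)$ for schedules satisfying (∗). Note that for any $E$ the sequence $E_i$ is constant from stage $N$ on.

If $E$ is preferred, let $t_\delta$ be one more than the first stage at which $\delta$ contributes, or $\infty$ if there is none. Then $K_i=E_i$ for $i\le N+1$ and $Cn(K)=E$, so (∗) holds.

Conversely, assume (∗) and put $E=Cn(K)$. Suppose $E_j=K_j$ for all $j\le i$, where $i\le N$. For these $j$, a default contributes at stage $j$ exactly when $j$ is open for it. Hence $E_{i+1}=K_{i+1}$. By induction $E_{N+1}=K$, so $E$ is preferred.

Now take the tree of Lemma 3.3, and add the four unknowns of every superior of $\delta$ to all nodes of $\delta$. The first property of the lemma survives, because consecutive defaults on an $R$-path have a common node. Each node has $O(2^k+bk)$ unknowns, and condition (∗) for $\delta$ lies within any node of $\delta$. Add the constraint $\tau(l)=\infty$. The resulting constraints are satisfiable exactly when some preferred extension omits $l$, and Theorem 2.3 applies. □

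### 4.4 Tractable Classes in Brewka's Logic

The last algorithm is expensive because it remembers stage numbers. For Brewka's logic we replace them by a structure that involves only comparisons.

**Definition 4.10** *A* clock *consists of a finite linear order of* instants*, with least element $0$ and greatest element $\infty\neq0$, and a finite linear order of* ranks*. Each* step*, that is, each pair of consecutive instants, carries a rank. For instants $s<s'$, let $d(s,s')$ be the greatest rank of a step between them.*

*A* subclock *retains some instants, including $0$ and $\infty$, and some ranks, including $d(s,s')$ for all retained $s<s'$. A step from $s$ to $s'$ in the subclock has rank $d(s,s')$.*

Passing to a subclock preserves both orders and the function $d$. Below, a smaller rank stands for a higher priority.

**Definition 4.11** *A* certificate *consists of a clock, a schedule over its instants, and pairwise distinct ranks $\pi_\delta$ for $\delta\in D$, such that the following hold.*

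(C1) *If $\epsilon R\delta$, then $\pi_\epsilon<\pi_\delta$.*

(C2) *If $\mathrm{on}(\delta)<\mathrm{off}(\delta)$, then $\mathrm{off}(\delta)<\infty$ and $d(\mathrm{on}(\delta),\mathrm{off}(\delta))\le\pi_\delta$.*

(C3) *If $t_\delta<\infty$, then $\mathrm{on}(\delta)<t_\delta=\mathrm{off}(\delta)$ and $d(\mathrm{on}(\delta),t_\delta)=\pi_\delta$.*

Brewka's definition compares the default being applied with every active default, anywhere in the theory. Conditions (C2) and (C3) mention one default each, and yet they enforce all these comparisons.

**Lemma 4.12** *The preferred$^B$ extensions are exactly the sets $Cn(K)$ obtained from certificates.*

*Proof:* Let the run of $\mathcal T\supseteq\mathcal P$ apply $\delta_1,\dots,\delta_m$. Take the instants $0,\dots,m,\infty$ and the ranks $0,\dots,|D|$, and let $\pi_\delta$ be the position of $\delta$ in $\mathcal T$. Give the step $(i-1,i)$ the rank $\pi_{\delta_i}$, and the step $(m,\infty)$ the rank 0. Put $t_{\delta_i}=i$, and $t_\delta=\infty$ for the other defaults.

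Condition (C1) is clear. No default is active in $K_m$, and while $\delta$ is active the run applies only defaults of rank at most $\pi_\delta$. This gives (C2). The default $\delta_i$ is active in $K_{i-1}$ but not in $K_i$, and the step $(i-1,i)$ has its rank. Together with (C2), this gives (C3).

Conversely, take a certificate. Every value of $\tau$ is $0$, $\infty$ or some $t_\delta$. We may therefore pass to the subclock with only these instants and all ranks. Name its instants $0,\dots,m,\infty$.

We show by induction on $i$ that $t_\delta=i$ implies $\pi_\delta=d(i-1,i)$. By (C3), some step $(j-1,j)$ with $j\le i$ has rank $\pi_\delta$. If $j<i$, choose $\epsilon$ with $t_\epsilon=j$. The induction hypothesis gives $\pi_\epsilon=\pi_\delta$, although $\epsilon\ne\delta$. Hence $j=i$.

As the ranks $\pi_\delta$ are distinct, exactly one default $\delta_i$ is scheduled at each $i\in\{1,\dots,m\}$. By (C3) it is active in $K_{i-1}$. If $\delta$ is any default active in $K_{i-1}$, then (C2) gives
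$$\pi_{\delta_i}=d(i-1,i)\le d(\mathrm{on}(\delta),\mathrm{off}(\delta))\le\pi_\delta.$$
Also by (C2), no default is active in $K_m$. Thus $\delta_1,\dots,\delta_m$ is the run of the total order defined by $\pi$. This order extends $\mathcal P$ by (C1). □

Clocks built for different parts of a theory can always be combined.

**Lemma 4.13** *Suppose that the instants and ranks shared by two clocks are exactly those of a common subclock. Then both are subclocks of one clock, in which no further instants or ranks are identified.*

*Proof:* Order the union of the ranks linearly so as to extend both orders. Treat each step of the common subclock separately, and let $\rho$ be its rank. The two clocks divide this step into sequences of steps with ranks $A,\rho,A'$ and $B,\rho,B'$. The four sequences $A,A',B,B'$ may be empty, and their entries are at most $\rho$.

Merge $A$ and $B$ from the left by repeatedly removing the smaller of their first entries. Break ties arbitrarily, and when one sequence is exhausted take the rest of the other. Each removed entry becomes a step that ends at the same instant as in its own clock. Merge $A'$ and $B'$ symmetrically from the right, with each step keeping the instant at which it begins. Join the two results by one step of rank $\rho$.

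An entry of $B$ that is removed while $a$ is the first remaining entry of $A$ is at most $a$. Hence the greatest new rank between the endpoints of the old step $a$ is still $a$. The same holds for the steps in $A'$. The remaining step of the first clock now includes the middle step, so its greatest rank is $\rho$. The argument for the second clock is symmetric. □

**Theorem 4.14** *For normal theories of treewidth $k$, with any number of superiors per default, $\models^B$ can be tested in time $2^{O(k2^k)}n$.*

*Proof:* Take the tree of Lemma 3.3, with its unknowns ranging over instants. Add an unknown $\pi_\delta$, ranging over ranks, to all nodes of $\delta$. Place $t_\delta\ne0$, (C2) and (C3) at a node of $\delta$, each case of (C1) at a common node of its two defaults, and $\tau(l)=\infty$ at the node of $l$. Call these and the equations the *constraints*. By Lemmas 3.3 and 4.12, some preferred$^B$ extension omits $l$ exactly when the constraints can be satisfied in some clock with distinct values for the $\pi_\delta$.

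The *type* of a valuation on a set $U$ of unknowns is the least subclock containing their values, together with those values, up to isomorphism. The truth of a constraint at $x$ depends only on the type on $U_x$. For $|U|\le u$, a type has at most $u+2$ instants and $2u+1$ ranks. All types can therefore be listed in time $2^{O(u\log u)}$.

Let $V_x$ be the set of unknowns in the subtree of $x$. Let $I_x$ be the set of unknowns that $x$ shares with its parent, with $I_x=\emptyset$ at the root. By Lemma 3.3, $V_x$ is the disjoint union of $U_x$ and the sets $V_y\setminus I_y$ for the children $y$ of $x$.

A *solution below* $x$ is a valuation of $V_x$ in some clock that satisfies the constraints in the subtree and gives distinct values to its unknowns $\pi_\delta$. A *trace* of this solution is its type on $I_x$ with some ranks marked. Every rank of the type that is the value of some $\pi_\delta\in V_x\setminus I_x$ must be marked, and others may be.

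We compute the traces of all solutions below $x$ from those for its children.

1. Choose a type $\sigma$ on $U_x$ that satisfies the constraints at $x$. For each child $y$, choose a trace whose type is the restriction of $\sigma$ to $I_y$. Regard its marks as a set $M_y$ of ranks of $\sigma$.
2. Check that the sets $M_y$ are disjoint, and that the unknowns $\pi_\delta\in U_x$ have distinct values lying in no $M_y$.
3. If the check succeeds, output the restriction of $\sigma$ to $I_x$, with every marking that includes those of its ranks that lie in some $M_y$ or are values of some $\pi_\delta\in U_x\setminus I_x$.

Every trace of a solution below $x$ is output. To see this, restrict the solution to $U_x$ and to the sets $V_y$, and use only the required marks for the children. The check succeeds because the $\pi_\delta$ are distinct. Every mark demanded in step 3 is also required in the given trace.

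Conversely, suppose that a choice passes the check. Take a clock representing $\sigma$, and for each child $y$ a solution with the chosen trace. Identify the subclock of this solution generated by $I_y$ with the corresponding subclock of $\sigma$, and give all its other instants and ranks new names. Apply Lemma 4.13 once for each child. This yields a valuation of $V_x$ that satisfies all constraints in the subtree.

In this valuation, the value of any $\pi_\delta\in V_y\setminus I_y$ either lies in $M_y$ or occurs neither in $\sigma$ nor in the solution of another child. By the check in step 2, all the $\pi_\delta$ are therefore distinct. For the same reason, step 3 marks every rank that has to be marked. So each output is a trace of a solution below $x$.

Some preferred$^B$ extension omits $l$ exactly when the root has a trace. Since $u=O(2^k)$, each of the $O(n)$ nodes takes time $2^{O(k2^k)}$. This also dominates the cost of Lemma 3.3. □

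**Corollary 4.15** *For normal theories whose graph $G$ is a forest, $\models^{BH}$ can be tested in linear time.*

*Proof:* By Theorem 4.8 the question is whether $l$ lies in all extensions. With empty priorities the extensions are exactly the preferred$^B$ extensions (Brewka, 1994, Proposition 6). Delete $R$ and apply Theorem 4.14. □

## 5. The Lexicographic Logic

The third logic does not refer to the stages of a construction. Let $\mathcal G$ be the family of generating sets of the extensions of $\langle D,W\rangle$.

**Definition 5.1 (Rintanen, 1998)** *An extension with generating set $A$ is* preferred$^L$ *if some strict total order $\mathcal T\supseteq\mathcal P$ has the following property: for every $A'\in\mathcal G$ and $\delta\in A'\setminus A$, there is $\epsilon\in A\setminus A'$ with $\epsilon\mathcal T\delta$. Testing $\models^L$ means deciding whether $l$ belongs to all such extensions.*

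### 5.1 Tractable Classes

Monadic second-order logic cannot quantify over $\mathcal T$, so we first eliminate it. Call $S\subseteq D$ *initial* if $\epsilon R\delta$ and $\delta\in S$ imply $\epsilon\in S$.

**Lemma 5.2** *An extension with generating set $A$ is preferred$^L$ if and only if for every initial $S\ne D$ there is $\delta\notin S$ such that $S\cup\{\delta\}$ is initial, and either $\delta\in A$ or no member of $\mathcal G$ includes $(A\cap S)\cup\{\delta\}$.*

*Proof:* Let $\mathcal T$ witness preferredness, and let $\delta$ be the $\mathcal T$-first default outside $S$. Then $S\cup\{\delta\}$ is initial. Suppose that $\delta\notin A$ and that some $A'\in\mathcal G$ includes $(A\cap S)\cup\{\delta\}$. Then some $\epsilon\in A\setminus A'$ precedes $\delta$. But this gives $\epsilon\in A\cap S\subseteq A'$, a contradiction.

Conversely, start with $S=\emptyset$ and repeatedly add a default supplied by the condition. The order of addition extends $\mathcal P$. Let $A'\in\mathcal G$ and $\delta\in A'\setminus A$, and let $S$ be the set of defaults added before $\delta$. The condition gives $A\cap S\not\subseteq A'$, which supplies the required $\epsilon$. □

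**Theorem 5.3** *For normal theories of treewidth $k$, $\models^L$ can be tested in time $f(k)\,n$.*

*Proof:* Every formula has at most $k+1$ variables. Replace it by at most $2^{k+1}$ clauses read from its truth table. Form a structure whose elements are the variables, the defaults and these clause occurrences. Its relations record $R$, the positive and negative occurrences of variables in clauses, and whether a clause belongs to $W$, to $l$, or to the prerequisite or conclusion of a default. The neighbors of each clause form a clique of $G$, so the structure has treewidth at most $k+1$.

By quantifying over sets of true variables, we can express that $W\cup\mathrm{con}(X)$ entails $\alpha_\delta$, $\neg\beta_\delta$ or $l$. By the definition of extensions, $A\in\mathcal G$ holds exactly when $A$ is the least set $X$ that contains every $\delta$ with
$$W\cup\mathrm{con}(X)\models\alpha_\delta\quad\text{and}\quad W\cup\mathrm{con}(A)\not\models\neg\beta_\delta.$$
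This is a monadic second-order condition, and hence so is the condition in Lemma 5.2. One fixed sentence therefore says that all preferred$^L$ extensions contain $l$. Theorem 2.2 completes the proof. □

**Corollary 5.4** *Unless P = NP, there is no polynomial-time many-one reduction from testing $\models^{BH}$ on normal unary theories of treewidth 2 to testing $\models^B$ or $\models^L$ on normal theories of bounded treewidth.*

*Proof:* Combine Theorems 4.6, 4.14 and 5.3. □

### 5.2 Intractable Classes

The priority edges cannot be left out of the graph in Theorems 4.14 and 5.3.

**Theorem 5.5** *Testing each of $\models^{BH}$, $\models^B$ and $\models^L$ is co-NP-hard for normal unary theories whose graph $G_0$ is a forest.*

*Proof:* For $\models^{BH}$, the instances constructed in Theorem 4.6 have this form. For the other two, take a set of clauses. Introduce a variable $x_o$ for each literal occurrence $o$ and a variable $y_c$ for each clause $c$.

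- Let $D_1$ contain $\delta_o^+=(\langle0\rangle\Rightarrow x_o)$ and $\delta_o^-=(\langle0\rangle\Rightarrow\neg x_o)$ for every $o$.
- Let $D_2$ contain $x_o\Rightarrow\neg y_c$ for every occurrence $o$ in a clause $c$.
- Let $D_3$ contain $\langle0\rangle\Rightarrow y_c$ and $y_c\Rightarrow\mathit{fail}$ for every $c$.

The graph $G_0$ is a tree. Give $D_1$ priority over $D_2\cup D_3$, and $D_2$ priority over $D_3$. Also let $\delta_o^-R\,\delta_{o'}^+$ whenever $o$ and $o'$ are occurrences of complementary literals.

An extension chooses $x_o$ or $\neg x_o$ freely for each $o$. For each $c$ it chooses $y_c$ or $\neg y_c$, where the latter requires $x_o$ for some $o$ in $c$. It contains $\mathit{fail}$ exactly when it contains some $y_c$. Fix a total order $\mathcal T\supseteq\mathcal P$. Brewka's run and lexicographic comparison select the same extension: both take the earlier of $\delta_o^+$ and $\delta_o^-$, and then take $\neg y_c$ wherever possible. So $\mathit{fail}$ is absent exactly when every clause has an occurrence $o$ with $\delta_o^+\mathcal T\delta_o^-$.

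Two complementary occurrences cannot both have this property, since $\delta_o^+,\delta_o^-,\delta_{o'}^+,\delta_{o'}^-$ would form a cycle. Thus an order that avoids $\mathit{fail}$ yields a model of the clauses. Conversely, given a model, order $D_1$ in four blocks: the $\delta^-_o$ of false occurrences, the $\delta^+_o$ of true ones, the $\delta^-_o$ of true ones, and the $\delta^+_o$ of false ones. Append $D_2$ and then $D_3$. This order extends $\mathcal P$ and avoids $\mathit{fail}$. □

## 6. Related Work

The closest earlier lower bounds are Theorems 4.15 and 5.24 of Rintanen (1998), which place no restriction on the graph. The clause defaults in our Theorem 5.5 simplify those of his reduction. Following Brewka and Eiter, he also remarks that the procedural logics are sensitive to the lengths of derivations. Timers exploit that observation, and Theorem 4.14 shows that for bounded treewidth it causes hardness in only one of the two logics. We know of no earlier treewidth analysis of the three prioritized logics.

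Without priorities, Gottlob, Pichler, and Wei (2010) applied Courcelle's theorem to several nonmonotonic formalisms, and Meier et al. (2012) applied it to Reiter's logic. The encoding in Theorem 5.3 follows their method. Fichte et al. (2022) gave an explicit algorithm for extension existence that is triple exponential in the treewidth. It covers arbitrary defaults without priorities, while our double exponential Theorem 4.14 covers normal defaults with priorities. Greedy arguments like Lemma 5.2 have been used for preferred answer sets (Brewka & Eiter, 1999) and for database repairs (Staworko, Chomicki, & Marcinkowski, 2012).

Several tools come from other areas. The equations in Lemma 3.3 are standard message passing over the max–min semiring (Aji & McEliece, 2000). Addressing many objects through logarithmically many variables, as in Theorem 4.7, is a known device in treewidth lower bounds (Lampis & Mitsou, 2017). Here it bounds the exponent of $n$ rather than the factor depending on $k$. Clocks are essentially the convexly ordered ultrametric spaces studied by Nguyen Van Thé (2009), and Lemma 4.13 is a form of their amalgamation property. That constraints of bounded treewidth are tractable over infinite domains with finitely many types of each arity is due to Bodirsky and Dalmau (2013). The step specific to Brewka's logic is the local description of its runs in Lemma 4.12.

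## 7. Conclusions

For normal propositional theories, with priorities counted as edges, we have determined how close to a tree the hardness of prioritized default reasoning reaches. In the Baader–Hollunder logic, forests are tractable and one cycle gives co-NP-completeness. With boundedly many superiors per default, the exponent of the running time is of order $2^k$, and this is optimal under ETH. Brewka's logic and the lexicographic logic are solvable in linear time for every fixed treewidth.

The two procedural logics agree on total orders and have the same complexity on all the normal classes examined by Rintanen. Their way of treating incomparable defaults, in parallel or one at a time, nevertheless decides whether a tree-like theory can be processed efficiently. We have not tried to optimize the function $f$ in Theorem 5.3, nor to extend Theorems 4.8 and 4.9 to defaults that are not normal.
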